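\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\win}{\mathrm{Win}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\ipre}{[\mathrm{Pre}]^{\varepsilon}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\Ball}[1]{\mathcal{B}_{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{\huge A Direct Proof of Robust Completeness for Reach-and-Stay Control Synthesis of Lipschitz Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Li and Liu on reach-and-stay control. The theorem concerns discrete-time Lipschitz systems on a compact state space, with inputs that are finite in number or sampled densely enough. It states that their interval algorithm stops, returns a correct memoryless controller, and finds every state that is winning under disturbances as large as the discretization error. The proof reads two strategies off the computation: one for the controller, from the order in which states are added, and one for the disturbance, from the order in which states are discarded in the last pass. It needs no set limits and no fixed-point characterization of the winning set. It therefore also covers systems for which the exact iteration used in the original proof misses winning states.
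\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{reach}-and-stay specification asks a controller to keep the state of a system in a target set from some time on. Regulation tasks, such as holding a voltage or a temperature within a tolerance band, have this form. For constrained nonlinear systems one wants a synthesis algorithm that always stops, whose controllers are correct, and whose failure says something about the system.

Set iterations for such problems go back to \cite{Bertsekas72,Blanchini92}. They require exact predecessor sets and need not stop. Abstraction-based methods \cite{Tabuada09,RWR17} stop and are sound, but may overlook a controller. Liu \cite{Liu17} showed that a fine enough abstraction does not overlook one if the specification can be met under a small extra disturbance. This property is called \emph{robust completeness}. It has also been obtained by adaptive interval subdivision, without building an abstraction, for invariance \cite{LL18}, reach-and-stay \cite{LL18acc,LL21}, and deterministic B\"uchi specifications \cite{LSL21}. The complementary question of how much disturbance a given symbolic controller tolerates is studied in \cite{AGS26}.

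The main result of Li and Liu \cite[Theorems 2 and 3]{LL21} places the output of their algorithm between the winning sets of the disturbed and the undisturbed system. Their proof passes through an exact, infinite iteration. They identify its limit with the winning set, using closedness of predecessors \cite{RKML06} and a convergence theorem for invariant sets \cite{Bertsekas72}. They then show that it agrees with an incremental iteration, compare three versions of the latter by induction, and insert one-step error estimates. The approach of \cite{Liu17} concerns a different algorithm, and needs two abstraction relations, a theorem for transferring controllers, and a solver for finite games.

In this paper, we prove the theorem of \cite{LL21} from a single one-step estimate, for the same algorithm and with the same constants (Theorem~\ref{thm:main}). As there, the state space is compact and the dynamics are Lipschitz. For sampled inputs we state a covering condition that \cite{LL21} uses tacitly and that cannot be omitted (Remark~\ref{rmk:grid}). The idea is that both outcomes of an interval test are informative. A state that is kept has a good input in the undisturbed system. At a state that is discarded, a small disturbance can spoil every input. Each fact gives an integer rank, and the two ranks give the two inclusions.

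The ingredients are known. Ranking states by the stage at which they are added or removed is the classical way to solve B\"uchi and co-B\"uchi games \cite{Thomas95,Zielonka98}, and related arguments are applied to the exact iteration in \cite[Proposition 3]{LL21}. Treating numerical error as a disturbance is the idea of \cite{Liu17,LL18}. The one-step estimate is from \cite{LL18,LL21} and is proved again here. Our contribution is to apply the two ranks to the inexact computation itself, each for a different system, so that all intermediate steps disappear. This also removes a hypothesis on which the original argument rests, namely that the limit of the exact iteration is a fixed point. Example~\ref{ex:gap} shows that it can fail.

\emph{\textbf{Notation}}: We write $|\cdot|$ for the infinity norm and $\Ball{r}$ for its closed ball of radius $r$ about the origin. A box is a product of intervals. The width $\wid(C)$ of a nonempty bounded set $C$ is its diameter in this norm, which is the length of a longest side of its bounding box.

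\section{Control Synthesis by Interval Iterations}

\subsection{Winning sets and predecessors}
Let $\Omega\subseteq\X\subseteq\Real^n$ and $\emptyset\neq\U\subseteq\Real^m$ be compact. They are the target, the state space and the input set. For $\delta\geq0$, consider
\begin{equation}\label{eq:sys}
  x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\U,\quad d_t\in\Ball{\delta},
\end{equation}
where $f:\X\times\U\to\Real^n$. The case $\delta=0$ is the \emph{nominal} system.

\begin{definition}
A \emph{memoryless strategy} is a map $\kappa:\X\to2^{\U}$. It \emph{wins} from $x_0$ if, however $u_t\in\kappa(x_t)$ and $d_t\in\Ball{\delta}$ are chosen, we have $x_t\in\X$ and $\kappa(x_t)\neq\emptyset$ for all $t$, and $x_t\in\Omega$ for all large $t$. The \emph{winning set} $\win^\delta$ consists of the states from which some memoryless strategy wins.
\end{definition}

\begin{definition}
For $T,A\subseteq\X$ and $x\in\X$, let
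\begin{align*}
  \pre^\delta(T)&=\{y\in\X \mid \exists u\in\U:\ f(y,u)+\Ball{\delta}\subseteq T\},\\
  \pre^\delta(T|A)&=A\cap\pre^\delta(T),\\
  U_T(x)&=\{u\in\U\mid f(x,u)\in T\}.
\end{align*}
\end{definition}

We abbreviate $\win^0$ and $\pre^0$ to $\win$ and $\pre$. The algorithm tries only the inputs in a finite set $\U_0\subseteq\U$.

\begin{assumption}\label{asp:x}
There is $\rho>0$ with $|f(x,u)-f(y,u)|\leq\rho|x-y|$ for all $x,y\in\X$ and $u\in\U$.
\end{assumption}

\begin{assumption}\label{asp:u}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item \emph{Finite inputs:} $\U_0=\U$. In this case put $\eta=0$.
\item \emph{Sampled inputs:} every point of $\U$ is within distance $\eta$ of $\U_0$, and $|f(x,u)-f(x,v)|\leq\rho|u-v|$ for all $x\in\X$ and $u,v\in\U$.
\end{enumerate}
\end{assumption}

\subsection{Interval approximation of predecessors}\label{sec:cells}
We recall the subdivision procedure of \cite{LL18,ROCS}, a form of set inversion \cite{Jaulin01}. Initially, $\Omega$ and $\X\setminus\Omega$ are each partitioned into finitely many nonempty \emph{cells}. In \cite{LL21} the cells are boxes; their shape plays no role in our proofs. For each cell $C$ and $v\in\U_0$, an \emph{inclusion function} supplies a box $[f](C,v)$ with
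\begin{equation}\label{eq:incl}
  f(C,v)\subseteq[f](C,v),\quad \wid([f](C,v))\leq\rho\,\wid(C).
\end{equation}
Assumption~\ref{asp:x} provides one. For a box $C$ with center $c$, take the centered form $f(c,v)+\Ball{\rho\,\wid(C)/2}$. For any other cell, take the bounding box of $f(C,v)$.

Fix $\varepsilon>0$. Given $T\subseteq\X$ and a union of cells $A$, the call $\ipre(T|A)$ treats each cell $C$ of $A$ by the first rule that applies:
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If $[f](C,v)\cap T=\emptyset$ for all $v\in\U_0$, discard $C$.
\item If $[f](C,v)\subseteq T$ for some $v\in\U_0$, keep $C$.
\item If $\wid(C)<\varepsilon$, discard $C$.
\item Bisect $C$ and treat both halves in the same way.
\end{enumerate}
It returns the union of the kept cells. A bisection cuts $C$ at the midpoint of the first longest side of its bounding box, and points on the cut go to the lower half. Bisections are retained from one call to the next.

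Each bisection at least halves a side of length $\geq\varepsilon$ and lengthens no side. Hence bisecting the initial cells until all widths are below $\varepsilon$ takes finitely many steps and gives a finite partition $\mathcal{P}$ of $\X$. The calls perform only some of these bisections. So every call ends, and every cell is a union of members of $\mathcal{P}$.

\subsection{The synthesis algorithm}
Start with $Y_0=\emptyset$. \emph{Pass} $i=0,1,\dots$ computes
\begin{equation}\label{eq:alg}
  \left\{
  \begin{aligned}
    W_i^0&=\Omega\setminus Y_i,\qquad V_i=\X\setminus(\Omega\cup Y_i),\\
    W_i^{j+1}&=\ipre(Y_i\cup W_i^j\,|\,W_i^j),\quad j=0,1,\dots,\\
    X_i&=Y_i\cup W_i^\infty,\\
    Y_{i+1}&=X_i\cup\ipre(X_i\,|\,V_i),\\
    \kappa(x)&=U_{X_i}(x)\quad\text{for }x\in Y_{i+1}\setminus Y_i.
  \end{aligned}\right.
\end{equation}
The inner loop stops when $W_i^{j+1}=W_i^j$, and $W_i^\infty$ denotes this set. The outer loop stops when $Y_{i+1}=Y_i$, and $Y^\varepsilon$ denotes this set. Outside $Y^\varepsilon$ we put $\kappa(x)=\emptyset$. This is algorithm (5) of \cite{LL21}, with $X_i$ in place of $\widehat X_{i+1}^\infty$ and with the recursion for $V_i$ solved.

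\section{The Interval Algorithm Is Sound and Robustly Complete}\label{sec:main}
This section contains the whole proof. We first record what one call certifies, and then follow the calls made by (\ref{eq:alg}).

\subsection{The error of one call}
\begin{lemma}\label{lem:step}
Let Assumptions \ref{asp:x} and \ref{asp:u} hold and $\rho(\varepsilon+\eta)\leq\delta$. Then every call satisfies
\begin{equation}\label{eq:step}
  \pre^\delta(T|A)\subseteq\ipre(T|A)\subseteq\pre(T|A).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The second inclusion follows from (R2) and (\ref{eq:incl}). For the first, let $x\in A$ and $u\in\U$ satisfy $f(x,u)+\Ball{\delta}\subseteq T$. Assumption~\ref{asp:u} gives $v\in\U_0$ with $|f(x,v)-f(x,u)|\leq\rho\eta$, so $f(x,v)+\Ball{\rho\varepsilon}\subseteq T$. Let $C$ be a cell containing $x$. Then $f(x,v)\in[f](C,v)\cap T$, so (R1) does not apply. If $\wid(C)<\varepsilon$, then (\ref{eq:incl}) gives $[f](C,v)\subseteq f(x,v)+\Ball{\rho\varepsilon}\subseteq T$, so (R2) applies before (R3). Thus $x$ is never discarded.
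\end{IEEEproof}

We use the first inclusion in the following form. If $\ipre(T|A)$ discards $x$, then for every $u\in\U$ some $d\in\Ball{\delta}$ gives $f(x,u)+d\notin T$.

\subsection{Two strategies from one computation}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{asp:x} and \ref{asp:u} hold and $\varepsilon>0$. Then algorithm (\ref{eq:alg}) stops after finitely many tests and bisections. Its strategy $\kappa$ wins for the nominal system from every point of $Y^\varepsilon$, and
\begin{equation}\label{eq:main}
  \win^\delta\subseteq Y^\varepsilon\subseteq\win
  \quad\text{whenever }\rho(\varepsilon+\eta)\leq\delta.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Termination.} The sets $W_i^j$ decrease with $j$, the sets $Y_i$ increase with $i$, and all are unions of members of the finite partition $\mathcal{P}$. So both loops stop.

\emph{Soundness.} For $x\in Y^\varepsilon$, let $r(x)$ be the index $i$ with $x\in Y_{i+1}\setminus Y_i$. Such an $x$ lies in $W_i^\infty=\ipre(X_i|W_i^\infty)$ or in $\ipre(X_i|V_i)$, so $\kappa(x)\neq\emptyset$ by Lemma~\ref{lem:step}. Each $u\in\kappa(x)$ leads to a state $x'=f(x,u)\in Y_i\cup W_i^\infty$. Hence either $r(x')<r(x)$, or $r(x')=r(x)$ and $x'\in\Omega$. A nominal closed-loop solution from $x_0\in Y^\varepsilon$ therefore remains in $Y^\varepsilon$, and at most $r(x_0)$ of its steps end outside $\Omega$. So $\kappa$ wins from $x_0$.

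\emph{Completeness.} Let $k$ be the last pass, so that $Y_k=X_k=Y_{k+1}=Y^\varepsilon$. Given $x\in\X\setminus Y^\varepsilon$ and $u\in\U$, we use Lemma~\ref{lem:step} to choose $d\in\Ball{\delta}$, and with it $x'=f(x,u)+d$.
\begin{enumerate}[label=(\roman*)]
\item If $x\notin\Omega$, then $x$ was discarded by $\ipre(Y^\varepsilon|V_k)$. Choose $d$ so that $x'\notin Y^\varepsilon$.
\item If $x\in\Omega$, then $x\in W_k^0\setminus W_k^\infty$. So $x\in W_k^j\setminus W_k^{j+1}$ for exactly one $j$, which we call $\ell(x)$. Choose $d$ so that $x'\notin Y^\varepsilon\cup W_k^j$. If $x'\in\Omega$, this forces $\ell(x')<\ell(x)$.
\end{enumerate}
Suppose that a strategy wins for (\ref{eq:sys}) from some $x_0\in\X\setminus Y^\varepsilon$, and answer its inputs with these disturbances. The resulting solution remains in $\X\setminus Y^\varepsilon$, and from some time on it lies in $\Omega$. From then on, the nonnegative integer $\ell(x_t)$ decreases at every step, which is impossible. Hence $\win^\delta\subseteq Y^\varepsilon$.
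\end{IEEEproof}

Cases (a) and (b) of Assumption~\ref{asp:u} give Theorems 2 and 3 of \cite{LL21}, respectively.

\begin{remark}\label{rmk:grid}
In \cite{LL21} the sample is $\U_0=\eta\Z^m\cap\U$, and the proof of Lemma 2 there takes for granted that each input is within $\eta/2$ of it. Assumption~\ref{asp:u}(b) asks only for distance $\eta$. This holds, for example, when $\U$ is a box with sides of length at least $\eta$. Without a covering condition the statement is false. Take $f(x,u)=u$, $\X=[-2,2]$, $\Omega=[0.5,1.5]$, $\U=\{0,1\}$, $\rho=1$, $\varepsilon=0.2$ and $\eta=0.3$. Then $\win^{0.5}=\X$, but $\U_0=\{0\}$ and $Y^\varepsilon=\emptyset$. No compact $\U$ is excluded by the condition, since each has a finite $\eta$-dense subset for every $\eta>0$.
\end{remark}

\begin{remark}
Implementations store closed boxes, which share faces, and form $W_i^0$ and $V_i$ by removing boxes from lists. Termination follows as before, with lists in place of sets. Lemma~\ref{lem:step} does not need disjoint cells. The rest of the proof uses the definitions of $W_i^0$ and $V_i$ only through
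\[
  \Omega\setminus Y_i\subseteq W_i^0\subseteq\Omega,\qquad V_i\supseteq\X\setminus(\Omega\cup Y_i),
\]
which remain true. So the theorem still holds, provided each state keeps the inputs from the first pass that adds it. One may also replace each $\kappa(x)$, $x\in Y^\varepsilon$, by a nonempty subset. Keeping only the inputs found by (R2) makes the controller a finite table.
\end{remark}

Robust completeness in the form of \cite[Corollary 1]{LL21} can be read off from Theorem~\ref{thm:main}.

\begin{corollary}
Under Assumptions \ref{asp:x} and \ref{asp:u}, algorithm (\ref{eq:alg}) either
\begin{enumerate}[label=(\roman*)]
\item returns a nonempty set and a memoryless strategy that wins from it for the nominal system, or
\item returns the empty set, in which case $\win^\delta=\emptyset$ for all $\delta\geq\rho(\varepsilon+\eta)$.
\end{enumerate}
In particular, if $\win^\delta\neq\emptyset$ for some $\delta>0$, then (i) occurs as soon as $\varepsilon+\eta\leq\delta/\rho$.
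\end{corollary}

\section{Comparison with the Exact Iteration}
Nothing in this section is needed for Theorem~\ref{thm:main}. We relate the theorem to the exact iteration \cite[(3)]{LL21}, which starts from $E_0^\delta=\emptyset$ and sets
\begin{equation}\label{eq:exact}
  \begin{aligned}
    S_i^0&=\Omega\cup E_i^\delta, & S_i^{j+1}&=\pre^\delta(S_i^j|S_i^j),\\
    S_i^\infty&=\textstyle\bigcap_j S_i^j, & E_{i+1}^\delta&=\pre^\delta(S_i^\infty).
  \end{aligned}
\end{equation}

\subsection{The exact iteration can miss winning states}
The original proof shows that $\bigcup_iE_i^\delta\subseteq Y^\varepsilon$. It identifies this union with $\win^\delta$ through \cite[Proposition 3]{LL21}, which takes the union to be a fixed point of (\ref{eq:exact}). In games on infinite graphs, however, such iterations may have to be continued transfinitely (cf.\ \cite{Zielonka98}). This can happen under the present assumptions.

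\begin{example}\label{ex:gap}
Let $\delta=1$, $\X=[-2,4]\cup[6,7]$, $\Omega=[-2,0]\cup[2,4]$ and $\U=\{0,1\}$. Put $f=0$ on $[6,7]\times\U$, and for $x\in[-2,4]$ put
\[
  f(x,0)=-1-\max\{x,0\},\quad f(x,1)=1+2\min\{x,1\}.
\]
Assumption~\ref{asp:x} holds with $\rho=5/2$. Input $0$ keeps $[-2,0]$ invariant. At $x\in(0,4]$, input $0$ lets the state leave $\X$, while input $1$ has the successor set $[2a,2a+2]$, where $a=\min\{x,1\}$. From $[6,7]$ the successor set is $[-1,1]$. Using input $0$ on $[-2,0]$ and input $1$ elsewhere therefore wins from every state, so $\win^1=\X$.

Now let $A_i=[-2,0]\cup[2^{1-i},4]$, so that $A_0=\Omega$. No $A_i$ contains $[-1,1]$, and the successor sets above give $\pre^1(A_i)=A_{i+1}\supseteq A_i$. Hence $E_i^1=A_i$ for $i\geq1$, and
\[
  \textstyle\bigcup_iE_i^1=[-2,4]\neq\win^1 .
\]
For $\varepsilon=2/5$, comparison with (\ref{eq:exact}) at $\delta=1$ yields only $[-2,4]\subseteq Y^\varepsilon$, whereas Theorem~\ref{thm:main} yields $Y^\varepsilon=\X$.
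\end{example}

\subsection{Approximations that need not terminate}
For completeness, we also prove the intermediate comparison \cite[Theorem 1]{LL21}. It follows from the next statement by taking unions over $i$. The approximate operator need not be monotone or preserve closed sets.

\begin{proposition}
Let $f$ be continuous on $\X\times\U$. In (\ref{eq:alg}), replace $\ipre$ by any operator satisfying (\ref{eq:step}) for all $T,A\subseteq\X$. Let both loops run forever, with $W_i^\infty=\bigcap_jW_i^j$. Then $E_i^\delta\subseteq Y_i\subseteq E_i^0$ for all $i$.
\end{proposition}
\begin{IEEEproof}
Both inclusions hold for $i=0$. Assume them for $i$, and write $X_i^j=Y_i\cup W_i^j$.

For the first inclusion, consider (\ref{eq:exact}) with the given $\delta$. We have $S_i^0\subseteq X_i^0$. If $S_i^j\subseteq X_i^j$, then $S_i^{j+1}\setminus Y_i\subseteq\pre^\delta(X_i^j|W_i^j)\subseteq W_i^{j+1}$. Hence $S_i^\infty\subseteq X_i$ and $E_{i+1}^\delta\subseteq\pre^\delta(X_i)$. Every call in pass $i$ has $T\supseteq X_i$, so none discards a point of $\pre^\delta(X_i)$. Since $\X=Y_i\cup W_i^0\cup V_i$, all such points lie in $Y_{i+1}$.

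For the second, consider (\ref{eq:exact}) with $\delta=0$. All its sets are compact, because for compact $T$ the set $\pre(T)$ is a projection of the compact set $f^{-1}(T)$. For any index $h$ and $x\in S_h^\infty$, the sets $U_{S_h^j}(x)$, $j\geq0$, are nonempty, compact and nested, so they have a common point. Thus $S_h^\infty\subseteq\pre(S_h^\infty)=E_{h+1}^0$, and applying $\pre$ gives $E_{h+1}^0\subseteq\pre(E_{h+1}^0)$. As $E_0^0$ is empty, $E_i^0\subseteq\pre(E_i^0)$ in all cases. It follows that $Y_i\subseteq E_i^0\subseteq S_i^j$ for all $j$. Now $X_i^0\subseteq S_i^0$, and $X_i^j\subseteq S_i^j$ implies $W_i^{j+1}\subseteq\pre(S_i^j|S_i^j)=S_i^{j+1}$. So $X_i\subseteq S_i^\infty$, and $Y_{i+1}\subseteq X_i\cup\pre(X_i)\subseteq E_{i+1}^0$.
\end{IEEEproof}

\section{Conclusions}
For Lipschitz systems on a compact state space, with finite or densely sampled inputs, the theorem of Li and Liu follows from one error estimate and two integer ranks. The pass that adds a state bounds how many steps of the controlled solution end outside the target. The step of the last pass that discards a target state bounds how long any controller can hold the disturbed solution inside it. The exact iteration is not needed, and its limit can be smaller than the winning set.

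\end{document}
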